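# When Is a Credal Network Separately Specified? The Complexity of Comparing Sets of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A credal network is a set of Bayesian networks, identified with the convex hull of their joint mass functions. Antonucci and Zaffalon gave a graphical language for arbitrary credal nets, and showed that each of them becomes separately specified once auxiliary variables are added. We ask whether a given net is separately specified already, on some graph over its own variables. We also ask whether two specifications are equivalent, and whether a Bayesian net belongs to a credal net. We prove that all three problems are EXPTIME-complete. For some $\varepsilon>0$, and without any complexity assumption, they cannot be solved in time $O(2^{\varepsilon n})$ on $n$ nodes. This holds even if the nodes are binary, the probabilities are $0$, $\frac12$ or $1$, and the treewidth is bounded by a sufficiently large constant. The problems also resist approximation. For binary nodes and bounded treewidth, it is PSPACE-complete to distinguish equivalent specifications from specifications at total variation distance at least $0.99$. Under the same restrictions, it is PSPACE-hard to distinguish a separately specified net from one at distance at least $1/140$ from all such nets. We derive consequences for E-admissibility, upper entropy and equivalence-preserving transformations.

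**Keywords:** Credal Networks, Strong Extension, Separate Specification, Equivalence, Computational Complexity, Treewidth.

## 1 Introduction

Credal networks (Section 2) [2] replace the single joint mass function of a Bayesian net by a convex set. They are *separately specified* when every conditional mass function can be chosen regardless of the others. Antonucci and Zaffalon [1] introduced *decision-theoretic specifications*, which also express constraints between these choices. They proved that every such specification is the marginal of a separately specified net with more variables.

The added variables have a cost, since they can destroy the structure on which an algorithm relies. One would like to know when they are needed. In [1], particular nets are shown to be non-separately specified on a given graph by inspecting their parameters. A general test is more delicate: a different graph might work, and convexification can make a constraint disappear. Behind this lies a question that arises for any specification language, namely when two specifications mean the same thing.

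Work on the complexity of credal nets has concentrated on updating. This is $\mathrm{NP}^{\mathrm{PP}}$-complete in general [3] and NP-hard on trees [4]. It is polynomial on separately specified binary polytrees [5], and has a fully polynomial approximation scheme when treewidth and cardinalities are bounded [6]. Comparison is also easy for precise nets of jointly bounded treewidth, as variable elimination computes $\sum_{\mathbf x}(P(\mathbf x)-Q(\mathbf x))^2$. We know of no earlier classification for the comparison of credal nets.

We give two main results (Section 3). First, exact comparison provably takes exponential time, even for binary nets of bounded treewidth. Second, comparison up to a constant error is PSPACE-complete on such nets. In both cases one of the models can be a forest of depth one. Both lower bounds extend to recognizing the separately specified nets.

Some related results should be kept in mind. Membership in correlation polytopes is NP-complete [7], and three-way tables with prescribed margins encode arbitrary linear programs [8]. Linear programs described by circuits give EXPTIME-complete problems [9]. For no-signalling games, the exact value is EXPTIME-hard [10] and its approximation is PSPACE-hard [11]. Emerson [12] studies the compatibility of succinctly encoded conditional distributions.

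The closest relative of our second result is Liu's recent theorem that two-message quantum proofs capture PSPACE [13]. Together with [14], it makes it PSPACE-complete to decide whether the image of a quantum circuit comes close to the totally mixed state. We do not use these results, and we claim no novelty for hardness on unrestricted circuits. The difficulty here is to keep treewidth and cardinalities constant, to use no hidden chance variables, and to exclude separate specifications on all graphs at once.

The reduction has two stages. Section 4 turns a computation into a problem with three prescribed marginals, and Section 5 turns that problem into credal nets. Applications are in Sections 6 and 7, and open questions in Section 8. All the proofs are in Appendix A.

## 2 Basic Notation and Credal Networks

Let $\mathbf X=(X_1,X_2,\ldots)$ be finitely many variables with finite joint possibility space $\Omega_{\mathbf X}$. A *credal set* is the convex hull, written CH, of finitely many mass functions. In a directed acyclic graph (DAG), $\pi_i$ denotes a joint state of the parents of $X_i$. A Bayesian network (BN) has one *row* $P(X_i|\pi_i)$ for each $i$ and $\pi_i$. We identify it with the product $P(\mathbf x)=\prod_iP(x_i|\pi_i)$.

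**Definition 1** *A separately specified credal network over $\mathbf X$ consists of a DAG over $\mathbf X$ and a credal set $K(X_i|\pi_i)$ for each row. Its strong extension is the convex hull of all products of rows taken from these sets. A credal set over $\mathbf X$ is* separable *if it is such a strong extension, for some DAG over $\mathbf X$.*

The general language of [1] is the following.

**Definition 2** *A decision-theoretic specification over $\mathbf X$, or* specification *for short, is a DAG whose nodes are the uncertain nodes $\mathbf X$ and some decision nodes. For each joint state of its parents, an uncertain node has a mass function, and a decision node has a non-empty set of admissible states. A strategy $\mathbf s$ selects an element of each of these sets, and so determines a mass function $P_{\mathbf s}(\mathbf X)$. The credal set of the specification is $\mathrm{CH}\{P_{\mathbf s}\}_{\mathbf s}$.*

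Given $\mathbf s$ and $\mathbf x$, the states of the decision nodes are determined, so $P_{\mathbf s}(\mathbf x)$ is a product of table entries. Inputs have explicit rational tables. The *treewidth* of an input is that of the union of the moral graphs of its DAGs, decision nodes included.

We write $\delta(P,Q):=\max_E|P(E)-Q(E)|$ for the total variation distance, and $\delta(P,K)$ for the distance from $P$ to the nearest element of $K$. Between credal sets, $\delta(K,K')$ is the corresponding Hausdorff distance. It equals the largest difference between the lower expectations that $K$ and $K'$ assign to a function with values in $[0,1]$.

## 3 Comparing Credal Networks

We consider three problems.

- **Membership.** Does a given BN over $\mathbf X$ belong to the credal set of a given specification over $\mathbf X$?
- **Equivalence.** Do two specifications over $\mathbf X$ have the same credal set?
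- **Separability.** Is the credal set of a given specification separable?

### 3.1 Twin Stars

One elementary family of separately specified nets suffices for the lower bounds.

**Definition 3** *The* twin star *of size $\ell$ has two fair binary roots $R$ and $R'$, binary children $\mathbf A=(A_1,\ldots,A_\ell)$ of $R$, and binary children $\mathbf B=(B_1,\ldots,B_\ell)$ of $R'$. The children are called* outputs, *and their conditional credal sets are vacuous, that is, contain all mass functions. The strong extension is denoted by $K_\ell$.*

The vertices of $K_\ell$ correspond to quadruples $\alpha_0,\alpha_1,\beta_0,\beta_1\in\{0,1\}^\ell$. Under such a vertex, $(R,R')$ is uniform and

$$\mathbf A=\alpha_R,\qquad \mathbf B=\beta_{R'}. \tag{1}$$

A specification of $K_\ell$ is obtained by inserting a binary decision node between each output and its root, and letting the output copy that node.

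As an example, take $\ell=1$. Let $Q$ be the BN in which $R,R',A_1$ are independent and fair, and, given these, $B_1=A_1+RR' \pmod 2$ with probability $t$. The set $\mathrm{CH}(K_1\cup\{Q\})$ appears to tie the tables of the two outputs together. Yet it equals $K_1$ exactly when $\frac14\le t\le\frac34$. This is a Bell inequality: $K_\ell$ is the set of local models for two parties with two settings each [15].

### 3.2 Main Results

**Theorem 1** *Membership, Equivalence and Separability are EXPTIME-complete. There are constants $\tau$ and $\varepsilon>0$ such that the following holds for inputs with binary nodes, probabilities in $\{0,\frac12,1\}$ and treewidth at most $\tau$.*

*(i) All three problems remain EXPTIME-hard.*

*(ii) None of them can be solved by a deterministic Turing machine in time $O(2^{\varepsilon n})$, where $n$ is the total number of nodes.*

*(iii) Membership and Equivalence can be solved in time $2^{O(n)}$.*

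*In (i) and (ii), the specification in Membership, and one of the two in Equivalence, can be required to be a twin star.*

Convexification is the source of the difficulty. Without it, the inclusion of one finite set in another would read $\forall\mathbf s\,\exists\mathbf s'\,\forall\mathbf x: P_{\mathbf s}(\mathbf x)=P'_{\mathbf s'}(\mathbf x)$, which is a condition in the polynomial hierarchy.

Theorem 1 leaves open the possibility that only minute differences are hard to detect. The next result excludes this.

**Theorem 2** *There is a constant $\tau$ such that, for inputs with binary nodes and treewidth at most $\tau$, it is PSPACE-hard to distinguish:*

*(i) for a BN $Q$, the case $Q\in K_\ell$ from the case $\delta(Q,K_\ell)\ge\frac15$;*

*(ii) for a specification with credal set $K$, the case $K=K_\ell$ from the case $\delta(K,K_\ell)\ge\frac15$;*

*(iii) for a specification with credal set $K$, the case that $K$ is separable from the case that $\delta(K,S)\ge\frac1{140}$ for every separable $S$.*

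*If the twin star is replaced by a disjoint union of twin stars, then $\frac15$ can be replaced in (i) and (ii) by any constant smaller than one.*

**Theorem 3** *Given two arbitrary specifications over $\mathbf X$ and an integer $k\ge1$, the distance between their credal sets can be computed within $1/k$ in space polynomial in $k$ and the input size. Hence the problems in Theorem 2(i) and (ii) are PSPACE-complete.*

## 4 From Computations to Marginal Constraints

### 4.1 Triple Systems

The intermediate problem asks for a distribution with three given marginals, supported on the solutions of a chain of equations.

**Definition 4** *A* triple system *of width $\kappa$ consists of:*

*(i) a vector $w$ of bits, divided into a sequence of blocks of at most $\kappa$ bits;*

*(ii) for each block, at most $\kappa$ equations of degree at most two over $\mathbb F_2$, in the bits of that block and of the preceding one;*

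*(iii) three sets of positions $O_0,O_1,O_2$, possibly overlapping, which have equally many elements in any given block;*

*(iv) for each $c$, a mass function $\nu_c$ under which the bits in $O_c$ are independent.*

The system is *feasible* if some distribution on its solutions has marginal $\nu_c$ on $O_c$ for $c=0,1,2$. It is *refuted* if there are events $N_c$ with $\nu_c(N_c)\ge\frac{19}{20}$ such that no solution satisfies $w|_{O_c}\in N_c$ for all three $c$. Copies of a system can be concatenated, taking products of the $\nu_c$, without changing the width.

### 4.2 Game Machines

We use a space-bounded form of games against nature [16]. A *game machine* has a finite control, a finite work tape, and possibly a finite *data tape*, with one head on each tape. Let $d$ be the length of the data tape, or zero if it is absent. Every cell holds a writable bit and a read-only label from a fixed alphabet. The labels carry the input and mark the ends, which the heads never cross.

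Transitions are those of a Turing machine. In a *choice* state a player selects an available transition, and the run is stuck if there is none. In a *chance* state a fair coin selects one of two transitions. The player's policy may depend on the whole past.

One choice state is the start state. Let $U_0$ be the set of the $2^d$ configurations that are in this state and have leftmost heads, an all-zero work tape and arbitrary data. A *tour* begins in $U_0$, and is completed when it next enters $U_0$. We need two properties.

- The machine *returns with load $L$* if some policy has the following effect, starting from a uniform element of $U_0$. The tour is always completed, within a bounded number of steps, and it ends in a uniform element of $U_0$. It is in the start state only at its ends. It visits each configuration outside $U_0$ at most $L2^{-d}$ times in expectation.
- The machine *leaks $\beta$* if, from every element of $U_0$, every policy completes the tour with probability at most $1-\beta$.

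**Lemma 1** *In each of the following cases there is a fixed finite control, and the labelled tapes and $L$ are computable in polynomial time from an input of length $m$.*

*(a) Every language in $\mathrm{DTIME}(2^{O(m)})$ has a machine with no data tape and $O(m)$ work cells. It returns with load $L=1$ on members, and leaks some $\beta>0$ on non-members.*

*(b) Quantified Boolean formulas have a machine with $d=m^{O(1)}$ and $O(\log m)$ work cells. It returns with load $L=m^{O(1)}$ on true formulas, and leaks $\frac12$ on false ones.*

Part (a) rests on alternation [17], and part (b) on Shen's version [19] of Shamir's protocol [18]. In (b) the data tape is never initialized, somewhat as in catalytic computation [20]. Its content stays uniformly distributed, and this is what keeps the load small.

We now ask for a stationary flow of tours. Any unused probability may stay where it is, except in $U_0$.

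**Transformation 1** *Let a game machine, a number $L\ge1$ and a probability $0<p<1$ be given.*

*(i) Encode a configuration as a binary word. It contains a flag equal to one exactly in the start state, a code of the state, and, for each cell, its content and a bit marking the presence of a head. Let $\nu$ make all these bits independent. The flag is one with probability $1/(L+1)$, each head bit is one with probability $p$, and the other bits are fair.*

*(ii) Call* move *a tuple $(u,u',r_0,r_1,r_2)$ of two words and three bits of one of two kinds:*

- *a* rest*: $r_0=r_1$ and $u'=u\notin U_0$, where $u$ need not encode a configuration;*
- *a* step*: $r_0\ne r_1$, $u$ is a configuration, and $u'$ follows from $u$ by a transition, which in a chance state is the one selected by the coin value $r_0$.*

*(iii) Return a triple system whose solutions project onto the moves. The sets $O_0,O_1,O_2$ hold $(u,r_0)$, $(u,r_1)$ and $(u',r_2)$ respectively, and each $\nu_c$ is the product of $\nu$ and a fair bit.*

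**Lemma 2** *The system can be built in polynomial time, with one block per cell plus an initial block, and with width independent of the tape lengths. If the machine returns with load $L$, every concatenation of copies of the system is feasible. If it leaks $\beta>0$, the system is infeasible, and a concatenation of at least $24/(\beta\nu(U_0))^2$ copies is refuted.*

## 5 From Marginal Constraints to Credal Networks

### 5.1 Constructing the Bayesian Network

A twin star places no constraints on its outputs, so the equations must be enforced by the BN alone. Moreover, we must write down this BN without knowing a feasible distribution. We therefore split $w$ into three random shares, any two of which are independent of it. The device comes from zero-knowledge proofs [21, 22]. Broadbent and Grilo [23] used encodings with known local views for a quantum marginal problem.

Sums of bits are taken in $\mathbb F_2$, and the index $c$ modulo three. Write the equations as a vector $E(w)=0$, and set $\widehat E(\xi,\xi'):=E(\xi+\xi')+E(\xi)+E(0)$. Checking monomials of degree at most two gives

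$$\sum_{c=0}^2\widehat E(\xi^c,\xi^{c+1})=E(\xi^0+\xi^1+\xi^2). \tag{2}$$

A *view* is a bit string $v=(\xi,\rho,\zeta)$. Here $\xi$ has the length of $w$, $\rho$ has one bit per equation, and $\zeta$ has $|O_0|$ bits. Restrictions to $O_c$ are listed in block order, so every bit of a view belongs to a block. Let $\ell$ be the length of a view.

A pair of views $(v,v')$ is *$c$-consistent* if

$$\rho+\rho'=\widehat E(\xi,\xi'),\qquad \zeta'=\xi|_{O_{c+1}}. \tag{3}$$

Such a pair *shows* the word $y:=\zeta+(\xi+\xi')|_{O_c}$. Let $Q_c$ be the distribution on $c$-consistent pairs under which $\xi,\xi',\rho,y$ are independent, the first three are uniform, and $y$ has law $\nu_c$.

**Transformation 2** *Given a triple system, define $Q(R,R',\mathbf A,\mathbf B)$ by making $(R,R')$ uniform and using the following conditional laws.*

| $(R,R')$ | Law of the outputs |
|---|---|
| $(0,0)$ | $(\mathbf A,\mathbf B)$ has law $Q_0$ |
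| $(1,0)$ | $(\mathbf B,\mathbf A)$ has law $Q_1$ |
| $(1,1)$ | $(\mathbf A,\mathbf B)$ has law $Q_2$ |
| $(0,1)$ | $\mathbf A$ is uniform and $\mathbf B=\mathbf A$ |

Each of the two views is uniform under $Q_c$, because its $\zeta$-part is masked by the $\xi$-part of the other. Thus each root of $Q$ is fair given all its non-descendants in the twin star. In other words, $Q$ always satisfies the constraints of epistemic irrelevance [2]. What is hard to decide is whether it also lies in the strong extension.

**Lemma 3** *$Q$ is a binary BN of treewidth $O(\kappa)$, computable in polynomial time for fixed $\kappa$. Its table entries are in $\{0,\frac12,1\}$ if the $\nu_c$ are uniform. It belongs to $K_\ell$ if and only if the system is feasible. If the system is refuted, some event $N$ has $Q(N)\ge\frac{19}{20}$ and $P(N)\le\frac34$ for all $P\in K_\ell$.*

### 5.2 Constructing the Specification

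**Transformation 3** *Add a binary decision root $D$ to the specification of the twin star. Give each output, as further parents, $D$ and its parents in $Q$. Let the output copy its own decision node if $D=0$, and follow its table in $Q$ if $D=1$.*

The resulting credal set is $K^+=\mathrm{CH}(K_\ell\cup\{Q\})$, and convexity gives

$$\delta(K^+,K_\ell)=\delta(Q,K_\ell). \tag{4}$$

Up to a constant factor, no separately specified net approximates $K^+$ better than the twin star does.

**Lemma 4** *Every separable credal set $S$ over $(R,R',\mathbf A,\mathbf B)$ satisfies $\delta(K^+,S)\ge\delta(Q,K_\ell)/28$. In particular, $K^+$ is separable if and only if $Q\in K_\ell$.*

## 6 An Application: E-admissibility and Upper Entropy

Lower expectations are attained at vertices, but other inferences depend on mixtures of the Bayesian nets. A joint state is *E-admissible* [24], as a prediction under zero-one loss, if it is a most probable state for some element of the credal set. The *upper entropy* is the largest entropy of an element.

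**Corollary 1** *It is EXPTIME-complete to decide whether a given joint state is E-admissible, and whether the upper entropy equals $\log|\Omega_{\mathbf X}|$. This holds for specifications of bounded treewidth and bounded cardinalities whose uncertain nodes form a naive Bayes structure.*

## 7 Application to Equivalent Specifications

Any two Markov equivalent DAGs are connected by reversals of covered arcs [25]. One might hope for a similar calculus for specifications, extending the transformations in [1].

**Corollary 2** *Consider any rewriting steps that preserve the credal set and can be recognized in polynomial space. Unless PSPACE = EXPTIME, they cannot connect all equivalent pairs through specifications of polynomial size. This holds even for pairs with binary nodes and bounded treewidth.*

Dynamic models are usually given by a template. A *repeating specification* has finitely many global nodes, a first slice, a middle slice repeated $k$ times, and a last slice. Every parent is global, or lies in the same slice as its child or in an adjacent one.

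**Corollary 3** *It is undecidable whether a repeating specification is separable for every $k$, and whether two of them are equivalent for every $k$.*

A related undecidability result is known for trace refinement in labelled Markov decision processes [26].

## 8 Conclusions and Outlooks

Adding variables to obtain a separate specification is easy [1]. We have shown that deciding whether they are needed takes exponential time, and so does deciding whether two specifications agree. Bounded treewidth and binary variables, which make updating approximable, leave both questions PSPACE-hard at constant precision.

Our treewidth bound comes from fixed machines, and we have not tried to make it small. The constructions also use zero probabilities. It would be useful to find the smallest hard treewidth, to treat strictly positive tables, and to replace the twin star by an imprecise Markov chain. For approximate separability we have proved hardness only, and we leave its membership in PSPACE open.

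## A Proofs

We use the following standard facts [27].

- Truth of quantified 3-CNF formulas is PSPACE-complete.
- NPSPACE = PSPACE.
- $\mathrm{DTIME}(2^{m})\subsetneq\mathrm{DTIME}(2^{2m})$.
- (Hoeffding) An average of $k$ independent variables, each ranging in an interval of length one, exceeds its mean by $t$ with probability at most $e^{-2kt^2}$.

**Proof of Lemma 1** (a) Every language in $\mathrm{DTIME}(2^{O(m)})$ is decided by an alternating machine in space $O(m)$ [17]. We may use one binary tape and binary branching. With a step counter, every run halts and repeats no configuration.

Make the existential states choice states and the universal ones chance states, and add a new start state. On rejection the run is stuck. On acceptance the machine erases its tape and returns to the start configuration.

For a member, following an accepting computation tree completes the tour and visits each intermediate configuration at most once. For a non-member, each deterministic policy reaches a rejection with positive probability. The game tree is finite, so these probabilities have a positive minimum $\beta$.

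(b) Take a quantified 3-CNF formula in variables $a_1,\ldots,a_M$, with no variable repeated in a clause. We define polynomials $F_0=1,F_1,\ldots,F_T$ by applying one operator at a time. Write $F|_0$ and $F|_1$ for the substitutions $a_j=0$ and $a_j=1$. The operators are multiplication by the multilinear polynomial of a clause, and

$$\forall_jF=F|_0F|_1,\qquad \exists_jF=1-(1-F|_0)(1-F|_1),\qquad \Lambda_jF=(1-a_j)F|_0+a_jF|_1 .$$

First multiply by the clauses one by one. Then apply the quantifiers, innermost first. After each clause and each quantifier, apply $\Lambda_1,\ldots,\Lambda_M$. These restore multilinearity and preserve the values on $\{0,1\}^M$. Thus every $F_t$ has degree at most two in each variable, $T$ is polynomial in $m$, and $F_T$ is the constant truth value of the formula.

Work in the field with $2^b$ elements, where $4T\le2^b<8T$. Let $j(t)$ be the index of the $t$-th operator, taking $j(t)=1$ for a clause. Let $g_{t,a}$ be the univariate polynomial obtained from $F_{t-1}$ by fixing all the coordinates of $a$ except $a_{j(t)}$. The definitions give a rule $\Phi_t$ such that

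$$F_t(a)=\Phi_t(a,g_{t,a}).$$

The rule reads at most four coordinates of $a$ and uses a bounded number of field operations.

The first $Mb$ data bits represent $a$. The labels list the operators and an irreducible polynomial for the field, which exhaustive search finds in polynomial time. The machine sets $v:=1$ and performs the following round for $t=T,\ldots,1$.

1. The player writes a polynomial $g$ of degree at most two on the work tape.
2. If $\Phi_t(a,g)\ne v$, the run is stuck.
3. A fresh coin is added to each of the $b$ bits of $a_{j(t)}$.
4. The machine sets $v:=g(a_{j(t)})$.

If finally $v=1$, it erases the work tape and returns to $U_0$. Otherwise it is stuck. It uses $O(\log m)$ work cells, and a run takes at most $\sigma=m^{O(1)}$ steps.

If the formula is true, choosing $g=g_{t,a}$ always completes the tour. The data change only through $Tb$ additions of independent coins, at positions fixed in advance. So the data are uniform initially and after each addition. A given data string therefore occurs with probability at most $(Tb+1)2^{-d}$, and the machine returns with load $L=\sigma(Tb+1)$.

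If the formula is false, then initially $v\ne F_T(a)$, whatever $a$ is. Suppose that $v\ne F_t(a)$ and that $g$ passes the test. Then $g\ne g_{t,a}$, and the two agree on at most two field elements. The new $a_{j(t)}$ is uniform given the past, so the round ends with $v=F_{t-1}(a)$ with probability at most $2/2^b$. The tour is thus completed with probability at most $2T/2^b\le\frac12$. ∎

**Proof of Lemma 2** *Construction.* A nondeterministic automaton with bounded memory recognizes the moves. It first reads $r_0,r_1,r_2$ and the flags and states of $u$ and $u'$. It then reads the two words in parallel, cell by cell, knowing the labels. For a rest it checks that $u=u'\notin U_0$. For a step it guesses the transition. It checks that there is one head per tape, that the transition is applied correctly around the heads, and that nothing else changes.

Each block holds the bits read at one position and the automaton's state after reading them. It also holds the wires of a bounded NAND circuit that checks this step of the automaton, and acceptance in the last block. Each gate is an equation $w_e+w_fw_g+1=0$, and one more equation sets the circuit's output to one. The solutions project onto the moves.

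*Feasibility.* All configurations outside the start state have the same probability $\nu^*$. Those in $U_0$ have probability $\nu^*/L$, so $\nu(U_0)=2^d\nu^*/L$.

Run the returning policy from a uniform element of $U_0$. In choice states, toss a coin as well and ignore it. Give a step from $u$ to $u'$ with coin $r_0$ the weight $\nu(U_0)$ times its expected number of occurrences. Let $q(u)$ be the total weight leaving $u$. It is split equally between the two coin values. It also equals the weight entering $u$; for $u\in U_0$ this holds because the tour ends uniformly.

On $U_0$ we have $q(u)=\nu(u)$. At any other visited configuration,

$$q(u)\le\nu(U_0)\,L2^{-d}=\nu^*=\nu(u).$$

Give the rests at each word $u$ total weight $\nu(u)-q(u)$, split equally between the values of $r_0=r_1$. Let $r_2$ be fair and independent. The weights sum to one, and all three marginals are as prescribed. Choosing a solution above each move proves feasibility. Products of this distribution serve for concatenations.

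*Refutation.* For a configuration $u$, let $h(u)$ be the infimum, over policies, of the probability that a run from $u$ never visits $U_0$. Thus $h=0$ on $U_0$. Set $h=0$ also on words that are not configurations. Then:

- at a choice configuration $u\notin U_0$, every successor has $h(u')\ge h(u)$;
- at $u\in U_0$, every successor has $h(u')\ge\beta$;
- at a chance configuration with successors $u^0,u^1$, we have $h(u)=\frac12\big(h(u^0)+h(u^1)\big)$.

Let $\Delta(u,r):=h(u^r)-h(u)$ at chance configurations, and $\Delta:=0$ elsewhere. Then $\Delta(u,0)=-\Delta(u,1)$. Define

$$f_0(u,r):=-h(u)-\beta\mathbf 1_{U_0}(u)-\tfrac12\Delta(u,r),\qquad f_1(u,r):=\tfrac12\Delta(u,r),\qquad f_2(u,r):=h(u).$$

Each $f_c$ ranges in an interval of length one. Every move satisfies

$$f_0(u,r_0)+f_1(u,r_1)+f_2(u',r_2)\ge0. \tag{5}$$

Indeed, the sum is zero for rests and for chance steps, and the first two properties of $h$ cover the choice steps. On the other hand, the expectations of the $f_c$ under the $\nu_c$ add up to $-\gamma$, where $\gamma:=\beta\nu(U_0)>0$. So the system is infeasible.

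For $k\ge24/\gamma^2$ copies, let $N_c$ be the event that the average of $f_c$ over the copies exceeds its mean by at most $\gamma/4$. It fails with probability at most $e^{-k\gamma^2/8}\le e^{-3}<\frac1{20}$. For a solution in all three events, the three averages would add up to at most $-\gamma/4$, contradicting (5). ∎

**Proof of Lemma 3** *Structure.* List the roots first, then the $\xi$-parts, the $\rho$-parts and the $\zeta$-parts, each time with $\mathbf A$ before $\mathbf B$. Under $Q_c$, either $\rho$-part can be taken as the uniform one, and (3) determines the other.

Given the roots, each bit is therefore either fair, or a function of earlier bits in its own block and the preceding one. In the second case an independent bit, with the law prescribed by $\nu_c$, may be added. This gives a BN with the stated entries. Bags consisting of the roots and two consecutive blocks form a path decomposition of its moral graph, of width $O(\kappa)$.

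*Feasibility implies membership.* Draw $w$ from a feasible distribution. Draw $\xi^0,\xi^1,\rho^0$ uniformly and independently, and set

$$\xi^2:=w+\xi^0+\xi^1,\qquad \rho^{c+1}:=\rho^c+\widehat E(\xi^c,\xi^{c+1}),\qquad v^c:=(\xi^c,\rho^c,\xi^{c-1}|_{O_c}).$$

The cyclic definition of the $\rho^c$ is consistent by (2), since $E(w)=0$. The pair $(v^c,v^{c+1})$ is $c$-consistent and shows $w|_{O_c}$. Given $w$, the triple $(\xi^c,\xi^{c+1},\rho^c)$ is uniform. Hence the pair has law $Q_c$, and in particular $v^0$ is uniform. It follows that $Q$ is the expectation of the random vertex

$$\alpha_0=\beta_1=v^0,\qquad\beta_0=v^1,\qquad\alpha_1=v^2. \tag{6}$$

*Membership implies feasibility.* Call a vertex *good* if it has the form (6) and each pair $(v^c,v^{c+1})$ is $c$-consistent. For a good vertex let $w:=\xi^0+\xi^1+\xi^2$. Adding the three equations for $\rho$ in (3), and using (2), gives $E(w)=0$. Moreover $\zeta^c=\xi^{c-1}|_{O_c}$, so the $c$-th pair shows $w|_{O_c}$.

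Suppose that $Q$ is a mixture of vertices. Each vertex of positive weight is supported within the support of $Q$, so it is good. Conditioning on the roots does not change the weights. Hence the induced distribution of $w$ has marginal $\nu_c$ on each $O_c$.

*The gap.* Define $N$ according to the rows of Transformation 2. In the row of $Q_c$, the pair must be $c$-consistent and show a word in $N_c$. In the last row, $\mathbf A=\mathbf B$ must hold. Then $Q(N)\ge\frac{19}{20}$.

A vertex giving $N$ probability one would be good, and its solution would lie in all three $N_c$. No such solution exists. Vertex probabilities are multiples of $\frac14$, so $P(N)\le\frac34$ throughout $K_\ell$. ∎

**Proof of Lemma 4** Let $\eta:=\delta(K^+,S)$. We may assume $\eta\le\frac1{28}$. Fix a DAG and local credal sets with strong extension $S$. Denote the outputs by $Y_i$, and write $\mathbf x=(\mathbf r,\mathbf y)$, where $\mathbf r$ is the state of $(R,R')$. These two variables need not be roots of the DAG.

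Let $\mu_i(\mathbf x)$ be the largest probability of $y_i$ in $K(Y_i|\pi_i)$, with $\pi_i$ read from $\mathbf x$. We first show that the outputs are almost vacuous:

$$\prod_i\mu_i(\mathbf x)\ge1-8\eta\qquad\text{for every }\mathbf x. \tag{7}$$

A vertex of $K_\ell$ gives the event $\mathbf Y=\mathbf y$ probability one. So some element of $S$, and hence some product $V\in S$ of local rows, gives it probability at least $1-\eta$. Every element of $K^+$ gives $\mathbf r$ probability $\frac14$. Therefore $V(\mathbf x)\ge\frac14-2\eta\ge\frac18$.

In a topological order, consider the events that the first disagreement with $\mathbf x$ occurs at $Y_i$. They are disjoint and imply $\mathbf Y\ne\mathbf y$. The $i$-th has probability at least $V(\mathbf x)(1-V(y_i|\pi_i))$. Thus $\sum_i(1-V(y_i|\pi_i))\le8\eta$, which implies (7).

Now take any product of local rows. Expand each row of each output as a mixture of degenerate rows. This expresses the product as a mixture of BNs $W$ with deterministic outputs and with the original tables for $R$ and $R'$. Each such $W$ is supported on at most four states.

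Replace every degenerate output row of $W$ by an element of the local credal set that maximizes the probability of the selected value. This gives $W'\in S$, and (7) gives $W'\ge(1-8\eta)W$ pointwise. So $\delta(W,W')\le8\eta$. Consequently $W$ is within $9\eta$ of some $(1-t)P+tQ$, with $P\in K_\ell$ and $t\in[0,1]$.

Under $Q$, the vector $(R,R',\mathbf A)$ is uniform. Hence $Q$ gives the support of $W$ probability at most $2^{-\ell}\le\frac12$. It follows that $t/2\le9\eta$, and so $\delta(W,K_\ell)\le9\eta+t\le27\eta$.

By convexity, all of $S$ lies within $27\eta$ of $K_\ell$. Since $Q$ is within $\eta$ of $S$, we obtain $\delta(Q,K_\ell)\le28\eta$. The last assertion follows because $K^+=K_\ell$ when $Q\in K_\ell$. ∎

**Proof of Theorem 1** *Lower bounds.* Apply Lemma 1(a), then Transformation 1 with $L=1$ and $p=\frac12$, then Transformations 2 and 3. The $\nu_c$ are uniform, so all probabilities lie in $\{0,\frac12,1\}$. There are $O(m)$ binary nodes. Adding $D$ to every bag, and each other decision node to the bags of its output, keeps the treewidth bounded.

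By Lemmas 2–4 and (4), four statements are equivalent: the input is in the language; $Q\in K_\ell$; $K^+=K_\ell$; and $K^+$ is separable.

By padding, $\mathrm{DTIME}(2^{O(m)})$ contains an EXPTIME-complete language, which proves (i). For (ii), take a language in $\mathrm{DTIME}(2^{2m})\setminus\mathrm{DTIME}(2^m)$. Its instances have $n\le Cm$ nodes for a constant $C$, so we can take $\varepsilon=1/(2C)$. Let $\tau$ be the larger of the two treewidth bounds.

*Upper bounds.* There are at most exponentially many strategies and joint states. Membership is therefore a linear program of exponential size. Equivalence requires one such program for each strategy of either specification. Under the restrictions of the theorem, in-degrees are bounded, so there are $2^{O(n)}$ strategies. This gives (iii).

For Separability, let $K=\mathrm{CH}\{P_{\mathbf s}\}$, and try every DAG over $\mathbf X$. If $K$ is a strong extension on that DAG, then each row reached with positive probability must have the local set

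$$\mathrm{CH}\{P_{\mathbf s}(X_i|\pi_i):P_{\mathbf s}(\pi_i)>0\}.$$

The other rows have no effect. It remains to compare $K$ with the strong extension $S$ of this candidate.

Following a topological order, list the distinct products of local vertices on $X_1,\ldots,X_i$, for increasing $i$. A listed product is extended by choosing vertices for the rows of the next node that it reaches. Distinct choices give distinct extensions.

Each listed product is a vertex of the corresponding marginal of $S$. To see this, write it as a mixture of products of local rows. Each row that it reaches is a mixture of that row in the components that reach it. By extremality, every component agrees with it on all the rows that the component reaches, and so equals it.

A marginal of $K$ has no more vertices than there are strategies. We may therefore discard the DAG as soon as a list exceeds that number. Otherwise we obtain all the vertices of $S$ in exponential time, and compare $S$ with $K$ by linear programming. ∎

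**Proof of Theorem 2** Apply Lemma 1(b). In Transformation 1, let $p$ be the reciprocal of the total number of cells. The prescribed head bits in $U_0$ have probability at least $p^2/e$. The flag, the state and the $O(\log m)$ work bits have inverse-polynomial probability, and the data are unrestricted. Hence $\nu(U_0)\ge m^{-O(1)}$, and this number is explicitly computable.

By Lemma 2, polynomially many copies give a system of constant width that is feasible for true formulas and refuted for false ones. Apply Transformations 2 and 3, which keep the treewidth bounded as before. Lemma 3 gives (i), since $\frac{19}{20}-\frac34=\frac15$. Equation (4) gives (ii), and Lemma 4 gives (iii).

For the last assertion, take $k$ independent copies of $Q$ and $k$ disjoint twin stars. If $Q\in K_\ell$, the product of the copies is a mixture of products of vertices. In the refuted case, consider the event that $N$ occurs in more than $\frac{17}{20}k$ copies. Its probability is at least $1-e^{-k/50}$ under the copies of $Q$, and at most $e^{-k/50}$ under every product of vertices. The distance is thus at least $1-2e^{-k/50}$. Transformation 3, with a single node $D$ for all the copies, gives the same bound in (ii). ∎

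**Proof of Theorem 3** The distance to a convex set is a convex function. It therefore suffices to approximate $\delta(P,K)$, where $P$ is given by a strategy of one specification and $K=\mathrm{CH}\{P_{\mathbf s}\}$ is the other credal set. We then maximize over $P$ and over the two orders of the specifications.

We use multiplicative weights [28]. Let $H\ge1$ be a polynomially bounded integer such that there are at most $e^H$ strategies. Set $\theta:=1/(2k)$, $J:=4k^2H$ and $\omega_1(\mathbf s):=1$. For $t=1,\ldots,J$, let $M_t$ be the mixture of the $P_{\mathbf s}$ with weights proportional to $\omega_t$, and put

$$G_t:=\{\mathbf x:P(\mathbf x)>M_t(\mathbf x)\},\qquad \omega_{t+1}(\mathbf s):=\omega_t(\mathbf s)\big(1+\theta P_{\mathbf s}(G_t)\big).$$

In round $t$ the total weight is multiplied by $1+\theta M_t(G_t)$. Since $z-z^2\le\ln(1+z)\le z$ for $z\ge0$, every $\mathbf s$ satisfies

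$$\theta\sum_tP_{\mathbf s}(G_t)-\theta^2J\le\ln\omega_{J+1}(\mathbf s)\le H+\theta\sum_tM_t(G_t).$$

Average this inequality with the weights of an element $M^*\in K$ nearest to $P$. As $\delta(P,M_t)=P(G_t)-M_t(G_t)$, we obtain

$$\delta(P,K)\le\frac1J\sum_t\delta(P,M_t)\le\frac1J\sum_t\big(P(G_t)-M^*(G_t)\big)+\theta+\frac H{\theta J}\le\delta(P,K)+\frac1k .$$

The test $\mathbf x\in G_t$ is evaluated by recursion on $t$, accumulating sums over strategies and joint states one term at a time. All the $P_{\mathbf s}(\mathbf x)$ have a common denominator of polynomial length. Hence so do the weights in any given round. Each level of the recursion uses polynomial space, and the depth is at most $J$. ∎

**Proof of Corollary 1** Both problems are linear programs of exponential size, the second because it asks whether the uniform mass function is in the credal set.

For hardness, take the system in the proof of Theorem 1. It has solutions, since rests exist. Introduce a chain of decision nodes, one per block. The states of a node are the values that its block takes in solutions. Its admissible states are those satisfying the block's equations, given the parent. The strategies then select exactly the solutions.

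Add an uncertain root $C$, uniform on $\{0,1,2,3\}$, and $|O_0|$ binary children of $C$. Each child also has the decision node of its block as a parent. The children copy $w|_{O_c}$ when $C=c\le2$, and are independent and fair when $C=3$.

The uniform mass function belongs to this credal set if and only if the system is feasible. A joint state with $C=3$ always has probability $1/|\Omega_{\mathbf X}|$. It is therefore most probable exactly under the uniform mass function. ∎

**Proof of Corollary 2** Guessing the steps one at a time would put Equivalence, restricted as in Theorem 1, in NPSPACE = PSPACE. ∎

**Proof of Corollary 3** Given a Turing machine, build a deterministic game machine with only a work tape. It simulates the given machine on empty input, for as long as the simulation and a step counter fit on the tape. It is stuck if the simulation halts. Otherwise it erases the tape and returns.

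If the given machine never halts, the game machine returns with load one for every tape length. If it halts, the game machine leaks one for all sufficiently long tapes.

Apply the three transformations with $L=1$ and $p=\frac12$. All interior cells have the same label, so they give identical blocks. Thus $K^+$ and $K_\ell$ have repeating specifications, with global nodes among $R,R',D$. By Lemmas 2–4, each of the two properties holds for every length if and only if the given machine never halts. ∎
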